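\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\val}{\operatorname{val}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\dup}{\operatorname{dup}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Lower Bounds for Greedy Improvement of Sparse Mean-Reverting Portfolios: PLS-Completeness on Unweighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage algorithm of Mousavi and Shen for sparse, volatile, mean-reverting portfolios ends with a greedy scheme that repeatedly adds the two best assets and then keeps the best $k$. We show that this scheme is intractable in the worst case, even when the data are small integers and the condition numbers are close to one. In our instances the objective matrix is a multiple of the identity minus the adjacency matrix of an unweighted graph on $N$ vertices. For every fixed number of added assets, finding a support at which the scheme can stop is PLS-complete. From suitable initial supports the scheme makes $2^{\Omega(N^{1/4})}$ iterations however ties are broken, and computing its output from a given initial support is PSPACE-hard. The same results hold for swap local search in sparse principal component analysis of unweighted graphs. Finally, using the volatility constraint and rational data of polynomial bit length, we show that it is PSPACE-hard to estimate the final objective value of the scheme within any prescribed factor.
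\end{abstract}

\section{Introduction}

A basket of assets is suitable for statistical arbitrage when its price returns quickly to its mean, moves enough to cover trading costs, and involves few positions \cite{dAspremont,CdA}. If mean reversion is measured by the predictability of Box and Tiao \cite{BoxTiao}, these requirements lead to the problem
\[
(P):\qquad \min_{x\in\mathbb R^N}\ x^TMx\qquad\text{subject to}\qquad x^TAx\ge\phi,\quad x^Tx=1,\quad \|x\|_0\le k,
\]
where $M$ and $A$ are positive definite and $\phi>0$. This problem contains sparse principal component analysis (PCA), which is NP-hard \cite{Magdon}, so practical methods aim at local notions of optimality.

Mousavi and Shen \cite{MS} first apply penalty decomposition \cite{LuZhang} to obtain a support. They then improve this support greedily, solving each restricted problem by an exact semidefinite relaxation. They prove that the objective never increases in the greedy stage, but do not bound the number of its iterations. Related exchange methods for sparse PCA are studied by Beck and Vaisbourd \cite{BV} and by Li and Xie \cite{LX1,LX2}. The running time bound for local search in \cite{LX2} depends on a prescribed minimum improvement per step. We know of no earlier superpolynomial lower bound for the greedy stage of \cite{MS} or for the swap search of \cite{LX1}.

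Lower bounds for local search are usually expressed through the class PLS \cite{JPY}. Local search for maximum cut and graph partitioning is PLS-complete, can take exponentially many steps, and has a PSPACE-hard outcome \cite{PSY,SY}. These results need very large weights. With polynomially bounded integer weights, the objective takes polynomially many values and the search stops quickly. One might therefore hope to strengthen \cite{MS} by a polynomial iteration bound for small or well-conditioned data.

We show that no such bound holds. Take $M=cI-W$, where $W$ is the adjacency matrix of a simple graph, and let the volatility constraint be redundant. Then $(P)$ asks for a $k$-vertex induced subgraph of largest spectral radius. For every fixed number of assets added per iteration, we prove that finding a support at which the greedy stage can stop is PLS-complete. From suitable initial supports, which the first stage can return, the greedy stage makes $2^{\Omega(N^{1/4})}$ iterations and its output is PSPACE-hard to compute (Theorem~\ref{thm:main} and Proposition~\ref{prop:stage1}). The theorem also covers swap local search. In contrast, swap search for the number of edges of a $k$-vertex subgraph stops within $\binom k2$ steps.

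The improvements in these instances are tiny, which suggests stopping early. We use the volatility constraint to show that early stopping can lose an arbitrary factor relative to the completed run (Theorem~\ref{thm:gap}). This second result needs two parameters of polynomial bit length.

Section~\ref{sec:greedy} describes the greedy stage and outlines the construction. Sections~\ref{sec:one} and~\ref{sec:two} carry out its two steps, and Section~\ref{sec:bounds} derives the lower bounds.

{\it Notation}. We write $[m]=\{1,\dots,m\}$, and $\one$ for the all-ones vector. A \emph{support} is a $k$-subset of $[N]$. For a graph with adjacency matrix $W$, the largest eigenvalue of the principal submatrix $W_{SS}$ is $\lambda(S)$. Vectors are compared lexicographically unless stated otherwise. A \emph{flip} changes one binary variable, and a \emph{flip maximizer} is an assignment that no flip improves. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the parameter $s$ below.

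\section{Greedy Improvement and Local Search}\label{sec:greedy}

\subsection{Stopping Condition of the Greedy Algorithm}

Let $\val(S)$ be the minimum of $x^TMx$ over unit vectors supported in $S$ with $x^TAx\ge\phi$, or $+\infty$ if there are none. Fix an integer $s\ge1$. One iteration of the greedy algorithm acts on a support $S$ as follows; the algorithm of \cite{MS} is the case $s=2$.
\begin{enumerate}
\item Choose $J\subseteq[N]\setminus S$ with $|J|=s$ that minimizes $\val(S\cup J)$.
\item Choose $S'\subseteq S\cup J$ with $|S'|=k$ that minimizes $\val(S')$.
\item Stop if $S'=S$. Otherwise continue from $S'$.
\end{enumerate}
Ties may be broken arbitrarily. A \emph{run} is an execution that stops, as happens if $S$ is kept whenever it is a minimizer in line 2.

We call $S$ \emph{$s$-stable} if some choice of $J$ and $S'$ gives $S'=S$. We call $S$ \emph{swap-optimal} if no support $S'$ with $|S'\setminus S|=1$ has a smaller value. An \emph{$s$-descent sequence} is a sequence of supports with $|S^{(j+1)}\setminus S^{(j)}|\le s$ and $\val(S^{(j+1)})\le\val(S^{(j)})$ for all $j$. Every run is an $s$-descent sequence that ends at an $s$-stable support.

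\subsection{Overview of the Construction}

An \emph{ascent system} is a Boolean circuit computing maps $g:\{0,1\}^d\to\{0,1\}^d$ and $p:\{0,1\}^d\to\mathbb Z_{\ge0}$ such that
\[
g(\xi)=\xi\quad\text{or}\quad p(g(\xi))>p(\xi)\qquad\text{for every }\xi.
\]
Gates have fan-in at most two, every output is a gate, and the size $n$ counts inputs and gates. The edges $\{\xi,g(\xi)\}$ with $g(\xi)\ne\xi$ form a forest. Each tree contains exactly one fixed point of $g$, its \emph{root}, and the root maximizes $p$ on the tree. We use three kinds of ascent systems.
\begin{itemize}
\item[(S1)] Finding a flip maximizer of a given circuit $p$ is PLS-complete \cite{JPY}. Let $g$ perform the first improving flip, if there is one. It follows that finding a fixed point of an ascent system is PLS-hard.
\item[(S2)] The counter $p(\xi)=\xi$, $g(\xi)=\min(\xi+1,2^d-1)$ has size $O(d)$. The string $0$ is at distance $2^d-1$ from its root.
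\item[(S3)] Consider a polynomial-space machine on a given input that halts within $t_*$ steps and then idles. Let $\xi$ consist of a binary clock $t$ and a configuration, and put $p(\xi)=t$. The map $g$ advances both if $t<t_*$, or if $t<t_*+2$ and the configuration is accepting. Otherwise $g(\xi)=\xi$. The root of the initial string has $p=t_*+2$ if the machine accepts, and $p=t_*$ if it rejects.
\end{itemize}

In the first step we encode an ascent system by a sum of pair weights. The weights are vectors of bounded integers, ordered lexicographically. In the second step we replace the $\ell$th coordinate of each weight by paths whose length grows with $\ell$. After a large clique is attached, the effect of a path on the spectral radius decays geometrically with its length. The spectral radius therefore respects the lexicographic order.

We also use root separation for integer polynomials \cite[Chapter 10]{BPR}. There is an explicit $\epsilon_N=2^{-\mathrm{poly}(N)}$ such that distinct spectral radii of graphs on at most $N$ vertices differ by at least $\epsilon_N$. Any given number of their binary digits can be computed in polynomial time.

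\section{Step One: From Circuits to Lexicographic Pair Weights}\label{sec:one}

We use two copies of the circuit that take turns, an idea of Krentel \cite{Krentel}. Lexicographic costs in reductions of this kind are studied by Scheder and Tantow \cite{ST}.

Add to the circuit $s$ gates that copy each input. A \emph{register} has one Boolean variable for each input and each gate. A gate is \emph{correct} if its variable has the value determined by the variables of its predecessors, and a register is \emph{valid} if all its gates are correct. Two valid assignments to a register with different inputs differ in at least $s+1$ variables.

Let $u$ consist of two registers, numbered $0$ and $1$, and selector bits $z_0,\dots,z_s$. Register $z_0$ is \emph{active} and the other is \emph{passive}. Let $\dec(u)$ be the input of the active register. The selector is \emph{idle} if all its bits are equal. The \emph{transfer conditions} state first that each passive input bit equals the corresponding output bit of $g$ in the active register, and then, in topological order, that each passive gate is correct. Define a $0$--$1$ vector $\Phi(u)$ with five consecutive blocks:
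\begin{enumerate}
\item for each gate, in topological order, whether it is correct in the active register;
\item for each transfer condition, whether it holds or the selector is idle;
\item the output bits of $p$ in the active register, most significant first;
\item for each transfer condition, whether it holds;
\item for each $i\in[s]$, whether $z_i\ne z_0$.
\end{enumerate}
There are $m_0=O(n)$ coordinates, each depending on at most $s+7$ variables. Call $u$ \emph{legal} if the first two blocks consist of ones. For each $\xi$, we obtain a legal $u(\xi)$ by filling register $0$ validly with input $\xi$ and setting all other variables to zero.

\begin{lemma}\label{lem:csp}
\textup{(i)} If $u$ is a flip maximizer of $\Phi$, then $\dec(u)$ is a fixed point of $g$.

\textup{(ii)} If $u,u'$ are legal and differ in at most $s$ variables, then $\dec(u)$ and $\dec(u')$ are equal or adjacent in the forest.
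\end{lemma}

\begin{proof}
(i) The active register is valid, since flipping its first incorrect gate would increase $\Phi$. Suppose a transfer condition fails. Flip the passive input or gate constrained by the first such condition. This leaves blocks 1 and 3 and the earlier transfer conditions unchanged. It improves block 2 if the selector is not idle. If the selector is idle, it preserves block 2 and improves block 4. Hence all transfer conditions hold.

Flipping $z_i$ for $i\ge1$ now affects only block 5, so $z_i\ne z_0$ for all $i\in[s]$. Flipping $z_0$ therefore makes the selector idle and activates a valid register with input $g(\xi)$, where $\xi=\dec(u)$. Blocks 1 and 2 still consist of ones, and block 3 changes from $p(\xi)$ to $p(g(\xi))$. This is not an improvement, so $g(\xi)=\xi$.

(ii) A register that is valid in both assignments has the same input in both. This settles the case in which the same register is active. Otherwise the two selectors cannot both be idle, as they would differ in $s+1$ bits. Say that the selector of $u$ is not idle. The passive register of $u$ is then valid with input $g(\dec(u))$, and it is the active register of $u'$. Thus $\dec(u')=g(\dec(u))$.
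\end{proof}

We next reduce the degree to two. The identity for a conjunction used below is standard \cite{FD}, and steering variables by a circuit of low priority goes back to \cite{SY,MT}.

Write each $\Phi_\ell$ as the sum of its minterms, that is, of the conjunctions describing its satisfying assignments. Minterms of different coordinates are regarded as distinct. For a minterm $T$, introduce a Boolean variable $a_T$ and the affine function
\[
c_T(u)=1-\#\{\text{literals of $T$ that are false at }u\}.
\]
Then $a_Tc_T(u)\le T(u)$, with equality if $a_T=T(u)$.

Let $u^+$ result from the first flip that increases $\Phi(u)$, with $u^+=u$ if there is none. Fix a circuit of NOR gates with input $u$ and outputs $o_T=T(u^+)$. It needs only $O(n)$ gates, because a flip is tested by scanning the coordinates in which its variable occurs, and there are $O(n)$ occurrences in total. Let $y$ consist of $u$, the variables $a_T$, and one variable for each NOR gate. The coordinates of $Q(y)$ are, in order:
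\begin{itemize}
\item $\sum_T a_Tc_T(u)$, summed over the minterms of $\Phi_\ell$, for $\ell\in[m_0]$;
\item $h(1-2h'-2h'')$ for each NOR gate $h$ with inputs $h',h''$, in topological order;
\item $a_T(2o_T-1)$ for each minterm $T$.
\end{itemize}
Each is a multilinear polynomial of degree at most two with integer coefficients of size $O(1)$. Moreover,
\begin{equation}\label{eq:below}
Q_\ell(y)\le\Phi_\ell(u)\le1\qquad(\ell\in[m_0]).
\end{equation}

\begin{lemma}\label{lem:quad}
If $y$ is a flip maximizer of $Q$, then $u$ is a flip maximizer of $\Phi$, and $Q_\ell(y)=\Phi_\ell(u)$ for $\ell\in[m_0]$.
\end{lemma}

\begin{proof}
A gate variable $h$ first occurs in its own coordinate. Its coefficient there is positive if $h'=h''=0$ and negative otherwise. Hence all NOR gates are correct and $o_T=T(u^+)$. In the same way, $a_T=1$ if $c_T(u)=1$, $a_T=0$ if $c_T(u)\le-1$, and $a_T=T(u^+)$ if $c_T(u)=0$. Since $|c_T(u^+)-c_T(u)|\le1$, all three cases give
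\[
a_Tc_T(u)=T(u),\qquad a_Tc_T(u^+)=T(u^+).
\]
Replacing $u$ by $u^+$ thus changes the first $m_0$ coordinates of $Q$ from $\Phi(u)$ to $\Phi(u^+)$. It follows that $u^+=u$.
\end{proof}

Now pass to signs $\sigma\in\{\pm1\}^\nu$, where $\nu=O(n)$. There are $s+1$ \emph{reference signs} $\sigma_1,\dots,\sigma_{s+1}$ and $s-1$ \emph{unused signs}. Each remaining sign represents one variable of $y$ through $y_i=(1+\sigma_1\sigma_i)/2$. Up to an additive constant, the vector $\big(\sum_{i<j\le s+1}\sigma_i\sigma_j\,;\,4Q(y)\big)$ equals
\[
E(\sigma)=\sum_{i<j}b_{ij}\sigma_i\sigma_j,
\]
where the integer vectors $b_{ij}$ have entries of absolute value at most $b=O(1)$.

Let $V=[\nu]\times\{\pm1\}$, and call its elements \emph{items}. Give the pairs of items the weights
\[
w\big((i,\sigma_i),(j,\sigma_j)\big)=(1\,;\,b\one+\sigma_i\sigma_jb_{ij})\quad(i<j),\qquad
w\big((i,1),(i,-1)\big)=(0\,;\,b\one).
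\]
These lie in $\{0,\dots,D\}^m$ with $D=2b$ and $5\le m=O(n)$. For $U\subseteq V$, let $w(U)$ be the total weight of the pairs in $U$. Let $\dup(U)$ count the indices that occur twice in $U$, and let $\mu_i(U)\in\{0,\pm1\}$ be the sum of the signs with which $i$ occurs. Then
\begin{equation}\label{eq:w}
w(U)=\big(-\dup(U)\,;\,E(\mu(U))\big)+\text{a vector depending only on }|U|.
\end{equation}
A \emph{transversal} contains every index exactly once. It determines $\sigma$, and hence $y$ and $u$.

\begin{lemma}\label{lem:pairs}
Let $|U|=\nu$. Suppose that either
\begin{itemize}
\item[\textup{(a)}] no exchange of one item increases $w(U)$, or
\item[\textup{(b)}] for some $J$ maximizing $w(U\cup J)$ over the $s$-subsets of $V\setminus U$, no $\nu$-subset of $U\cup J$ has larger weight than $U$.
\end{itemize}
Then $U$ is a transversal and its assignment $y$ is a flip maximizer of $Q$.
\end{lemma}

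\begin{proof}
Suppose $U$ is not a transversal. Then some index is missing and another occurs twice. Exchanging an item of a repeated index for an item of a missing index increases $w$, so (a) fails. Every maximizing $J$ contains an item of a missing index, since otherwise replacing one element of $J$ by such an item would lower $\dup(U\cup J)$. So (b) fails too.

Now let $U$ be a transversal, and suppose that flipping $y_i$ increases $Q$. Then flipping $\sigma_i$ increases $E$, so (a) fails. Adding a set $J$ gives $\dup=s$ and replaces $s$ entries of $\sigma$ by zeros. By multilinearity, $E(\mu(U\cup J))$ is the average of $E$ over the $2^s$ transversals contained in $U\cup J$. This average exceeds $E(\sigma)$ if $J$ corresponds to $i$ and the unused signs. It therefore exceeds $E(\sigma)$ for every maximizing $J$. One of those transversals is then better than $U$, so (b) fails.
\end{proof}

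\section{Step Two: From Pair Weights to Unweighted Graphs}\label{sec:two}

Put
\[
v=|V|,\qquad B=Dv^2,\qquad \Delta=mDv,\qquad q=10mB,\qquad \gamma=q^{-4}.
\]
We first build a graph $H$ containing $V$. For each pair of items $\alpha,\alpha'$ and each $\ell\in[m]$, join $\alpha$ to $\alpha'$ by $w_\ell(\alpha,\alpha')$ paths, each with $m+\ell-1$ new interior vertices. Then attach pendant paths with $m+\ell-1$ new vertices until every item meets exactly $Dv$ paths of type $\ell$. Let $Z_0$ be the set of new vertices. The graph $H$ has maximum degree $\Delta$. The component of $\alpha$ in $H[Z_0\cup\{\alpha\}]$ is, up to isomorphism, the same rooted tree for every item $\alpha$. We call it the \emph{spider} of $\alpha$.

Obtain $G$ by adding a clique $K$ on $q$ vertices and joining every vertex of $K$ to every vertex of $Z_0$. Put $Z=K\cup Z_0$. Each $G[Z\cup U]$ with $U\subseteq V$ is connected. The number of vertices satisfies
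\[
N\le q+v+2m^2Dv^2\le q^2,\qquad N=O(n^4).
\]

Walk counts are a known tool for comparing spectral radii of joins; see \cite{Zhang}. The next lemma gives a comparison for which a clique of polynomial size suffices.

\begin{lemma}\label{lem:order}
Let $U,U'\subseteq V$ with $|U|=|U'|$.

\textup{(i)} If $w(U)>w(U')$, then $\lambda(Z\cup U)>\lambda(Z\cup U')$.

\textup{(ii)} $|\lambda(Z\cup U)-\lambda(Z\cup U')|\le(q-1)^{-m}\le\gamma/10$.
\end{lemma}

\begin{proof}
Let $0<\theta\le1/(q-1)$, so that $\Delta\theta\le1/2$ and $B\theta\le1/49$. Give a walk with $t$ edges the weight $\theta^t$. Let $F_U(\theta)$ be the total weight of the walks in $H[Z_0\cup U]$ with both ends in $Z_0$.

The Perron vector of $G[Z\cup U]$ is constant on $K$; scale this constant to one. Its eigenvalue satisfies $\lambda\ge q-1>\Delta$. Solving the eigenvalue equations on $Z_0\cup U$ by a Neumann series, and substituting in the equation at a vertex of $K$, gives
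\begin{equation}\label{eq:secular}
\lambda=q-1+\frac q\lambda F_U(1/\lambda).
\end{equation}
The right side decreases with $\lambda$.

A \emph{crossing} is a walk between two different items whose interior lies in $Z_0$. It uses a single connecting path. If $P_j$ is the adjacency matrix of a path on $j=m+\ell-1$ vertices, then the crossings of a given path of type $\ell$ in a given direction have total weight
\[
\tau_\ell=\theta^2\big[(I-\theta P_j)^{-1}\big]_{1j}=\theta^{m+\ell}/\delta_j,\qquad \delta_j=\det(I-\theta P_j).
\]
The recurrence $\delta_j=\delta_{j-1}-\theta^2\delta_{j-2}$, with $\delta_0=\delta_1=1$, gives $1/2\le1-j\theta^2\le\delta_j\le1$ for $j\le2m$. Hence
\begin{equation}\label{eq:tau}
\theta^{m+\ell}\le\tau_\ell\le2\theta^{m+\ell}.
\end{equation}
Let $C_U$ be the matrix indexed by $U$ with zero diagonal and off-diagonal entries $\sum_\ell w_\ell(\alpha,\alpha')\tau_\ell$.

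In a spider, let $f_1$ be the total weight of the walks from $Z_0$ to the root, and $f_2$ that of the closed walks at the root, including the empty walk. Since $\Delta\theta\le1/2$, we have $0<f_1\le1$ and $f_2\le2$. A walk without crossings meets at most one item. A walk with $j\ge1$ crossings splits uniquely into these crossings and $j+1$ walks inside spiders. Since all spiders are isomorphic,
\begin{equation}\label{eq:walks}
F_U(\theta)=\kappa_0+\kappa_1|U|+f_1^2\sum_{j\ge1}f_2^{\,j-1}\,\one^TC_U^j\one,
\end{equation}
where $\kappa_0,\kappa_1,f_1,f_2$ depend on $\theta$ but not on $U$.

We have $2w_\ell(U)\le B$, so \eqref{eq:tau} gives
\[
\one^TC_U\one=2\sum_\ell w_\ell(U)\tau_\ell\le\eta:=4B\theta^{m+1}\le\theta^m/12 .
\]
As $C_U$ is nonnegative, $\one^TC_U^j\one\le\eta^j$. The terms with $j\ge2$ in the sum in \eqref{eq:walks} therefore add up to a number between $0$ and $4\eta^2\le\theta^{2m}/36$.

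If $w(U)>w(U')$ and the first difference is in coordinate $\ell$, then
\[
\one^TC_U\one-\one^TC_{U'}\one\ge2\theta^{m+\ell}-4B\theta^{m+\ell+1}\ge\theta^{2m}.
\]
Thus $F_U(\theta)>F_{U'}(\theta)$ throughout the range of $\theta$, and (i) follows from \eqref{eq:secular}.

For (ii), suppose that $\lambda=\lambda(Z\cup U)\ge\lambda'=\lambda(Z\cup U')$, and take $\theta=1/\lambda$. By \eqref{eq:secular} and monotonicity,
\[
\lambda-\lambda'\le q\theta\big(F_U(\theta)-F_{U'}(\theta)\big)\le2(\eta+4\eta^2)\le\theta^m\le(q-1)^{-m}.
\]
This is at most $\gamma/10$ because $m\ge5$ and $q\ge200$.
\end{proof}

The vertices of $Z$ are assets too, and an algorithm is free to discard them. We show that it gains nothing by doing so.

\begin{lemma}\label{lem:exchange}
Let $T$ be a vertex set with $|T|\ge|Z|$. If $\alpha\in T\cap V$ and $z\in Z\setminus T$, then
\[
\lambda\big((T\setminus\{\alpha\})\cup\{z\}\big)\ge\lambda(T)+\gamma .
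\]
\end{lemma}

\begin{proof}
The set $T$ omits at most $v$ vertices. Hence $q':=|K\cap T|\ge q-v\ge10\Delta$, and $\lambda:=\lambda(T)\ge q'-1$. A nonnegative eigenvector $x$ for $\lambda$ is constant on $K\cap T$. This constant is positive because $\lambda>\Delta$; scale it to one. The largest entry $\bar x$ of $x$ outside $K$ satisfies $\lambda\bar x\le q'+\Delta\bar x$. Thus $\bar x\le2$ and $\lambda x_\alpha\le2\Delta$.

Form $x'$ by deleting the entry at $\alpha$ and placing $q'/\lambda$ at $z$. Since $z$ is adjacent to all of $K\cap T$,
\[
x'^T(W-\lambda I)x'\ge-\lambda x_\alpha^2+\frac{q'^2}{\lambda}\ge\frac{q'^2-4\Delta^2}{\lambda}\ge\frac4N .
\]
Also $\|x'\|_2^2\le4N$. The Rayleigh quotient of $x'$ is therefore at least $\lambda+N^{-2}\ge\lambda+\gamma$.
\end{proof}

Set $k=|Z|+\nu$, and consider the instance
\begin{equation}\label{eq:instance}
M=cI-W,\qquad A=2I,\qquad \phi=1,\qquad\text{where }c\ge N.
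\end{equation}
Here $M$ is positive definite and $\val(S)=c-\lambda(S)$. Repeated use of Lemma~\ref{lem:exchange}, followed by Lemma~\ref{lem:order}(ii), shows that
\begin{equation}\label{eq:gap}
\lambda(S)\le\lambda(S')-0.9\gamma\qquad\text{for all supports }S\not\supseteq Z\text{ and }S'\supseteq Z.
\end{equation}

For a string $\xi$, take $u=u(\xi)$ and $a_T=T(u)$. Set the NOR variables to zero and the reference and unused signs to one. Let $S(\xi)$ be the union of $Z$ and the resulting transversal. Conversely, if $S=Z\cup U$ for a transversal $U$ with assignment $u$, put $\dec(S)=\dec(u)$. Then $\dec(S(\xi))=\xi$. Call a support $S$ \emph{good} if $\lambda(S)\ge\lambda(S(\xi))$ for some $\xi$.

\begin{proposition}\label{prop:sim}
The following hold for the instance \eqref{eq:instance}.
\begin{itemize}
\item[\textup{(i)}] If $S$ is $s$-stable or swap-optimal, then $\dec(S)$ is defined and is a fixed point of $g$.
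\item[\textup{(ii)}] If $S,S'$ are good and $|S'\setminus S|\le s$, then $\dec(S),\dec(S')$ are defined and are equal or adjacent in the forest.
\item[\textup{(iii)}] Let $S$ be good. If $p(\dec(S))<p(\xi)$, then $\lambda(S)<\lambda(S(\xi))$. If $S$ is $s$-stable and $p(\dec(S))>p(\xi)$, then $\lambda(S)>\lambda(S(\xi))$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose $S\not\supseteq Z$. Since $S$ contains an item, Lemma~\ref{lem:exchange} shows that $S$ is not swap-optimal. Applied to $S\cup J$, it shows that every optimal $J$ meets $Z$. Exchanging an item of $S$ for a vertex of $J\cap Z$ increases $\lambda$, so $S$ is not $s$-stable either.

Hence $S=Z\cup U$. By Lemma~\ref{lem:order}(i), every increase of $w$ increases $\lambda$, and a set $J$ maximizing $\lambda(S\cup J)$ also maximizes $w(U\cup J)$. So $U$ satisfies (a) or (b) of Lemma~\ref{lem:pairs}. The claim follows from Lemmas~\ref{lem:pairs}, \ref{lem:quad} and~\ref{lem:csp}(i).

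(ii) By \eqref{eq:gap}, a good support has the form $Z\cup U$. By Lemma~\ref{lem:order}(i), $w(U)\ge w(S(\xi)\cap V)$ for some $\xi$. Compare the leading coordinates in \eqref{eq:w} one at a time. The first forces $U$ to be a transversal, and the second forces its reference signs to agree. By \eqref{eq:below}, the next ones force the first two blocks of $\Phi(u)$ to consist of ones, so $u$ is legal.

The sign vectors of $S$ and $S'$ differ in at most $s$ places. As there are $s+1$ reference signs, $\sigma_1$ is the same in both. The two assignments $u$ thus differ in at most $s$ variables, and Lemma~\ref{lem:csp}(ii) applies.

(iii) The coordinates just considered agree for $S$ and $S(\xi)$. Next come the coordinates of $Q$ belonging to block 3. For $S(\xi)$ these are the bits of $p(\xi)$. For $S$ they are entrywise at most the bits of $p(\dec(S))$, by \eqref{eq:below}. Equality holds if $S$ is $s$-stable, by the proof of (i) and Lemma~\ref{lem:quad}. Now apply Lemma~\ref{lem:order}(i).
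\end{proof}

\section{Lower Bounds for the Two-Stage Algorithm}\label{sec:bounds}

\subsection{Small and Well-Conditioned Data}

The order of the supports in \eqref{eq:instance} does not depend on $c$. With $c=N^2$, the matrix $M$ has off-diagonal entries in $\{0,-1\}$ and condition number at most $(N+1)/(N-1)$.

\begin{theorem}\label{thm:main}
Fix $s\ge1$. Consider the instances \eqref{eq:instance} with $c=N^2$, where $W$ ranges over adjacency matrices of simple graphs and $k$ is part of the input.
\begin{itemize}
\item[\textup{(i)}] Finding an $s$-stable support is PLS-complete. So is finding a swap-optimal support.
\item[\textup{(ii)}] For infinitely many $N$ there are an instance and an initial support such that every $s$-descent sequence from it to an $s$-stable or swap-optimal support has length $2^{\Omega(N^{1/4})}$.
\item[\textup{(iii)}] Given an instance and an initial support, it is PSPACE-hard to compute the last support of any such sequence.
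\end{itemize}
In particular, \textup{(ii)} and \textup{(iii)} apply to every run of the greedy algorithm.
\end{theorem}

\begin{proof}
(i) For fixed $s$, an iteration compares polynomially many spectral radii. The integer $\lfloor2\lambda(S)/\epsilon_N\rfloor$ is computable in polynomial time and orders sets in the same way as $\lambda(S)$. So both problems belong to PLS. The graph $G$ and the map $\dec$ are computable in polynomial time, and hardness follows from (S1) and Proposition~\ref{prop:sim}(i).

For (ii) and (iii), start from $S(\xi)$. All supports in the sequence are good. By Proposition~\ref{prop:sim}, their decoded strings move along at most one forest edge per step and end at a fixed point. This fixed point must be the root of the tree containing $\xi$. For (S2) with $\xi=0$, the sequence has at least $2^d-1$ steps, while $N=O(d^4)$. For (S3), the last support reveals whether the machine accepts.
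\end{proof}

The greedy stage in \cite{MS} receives its initial support from penalty decomposition. That scheme alternately minimizes $x^TMx+\rho\|x-y\|_2^2$ over $x$ with $x^TAx\ge\phi$ and over $k$-sparse unit vectors $y$. Its $j$th inner loop uses $\rho_j=r^j\rho_0$. It can deliver the initial supports used above.

\begin{proposition}\label{prop:stage1}
Consider the instance \eqref{eq:instance} for the graph $G$, and fix $r>1$ and $S=S(\xi)$. Let $\pi$ be the unit Perron vector of $W_{SS}$. If $\rho_0$ is sufficiently large, and the initial $y$ is supported on $S$ and sufficiently close to $\pi$, then every $y$-iterate has support $S$, whatever stopping rules are used.
\end{proposition}

\begin{proof}
For large $\rho$, the unconstrained minimizer $x=\rho(M+\rho I)^{-1}y$ satisfies $2\|x\|_2^2\ge1$, so it solves the $x$-step. It is a positive multiple of $L_\rho y$, where $L_\rho=(I-W/(c+\rho))^{-1}$. The $y$-step keeps the $k$ entries of $x$ of largest absolute value and normalizes them.

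Since $G[S]$ is connected, $\pi$ is positive and its eigenvalue is simple. Also $(c+\rho)(L_\rho-I)=W+O(1/\rho)$, with a constant depending on the instance. Hence the leading eigenvector $\pi_\rho$ of $(L_\rho)_{SS}$ makes an angle at most $C/\rho$ with $\pi$, for some $C$ and all large $\rho$.

There is $\delta>0$ such that, for large $\rho$ and $y$ supported on $S$ within angle $\delta$ of $\pi$, the $y$-step selects $S$. The two steps then form one step of the power method for the positive definite matrix $(L_\rho)_{SS}$. This does not increase the angle to $\pi_\rho$. During inner loop $j$, the angle to $\pi$ therefore grows by at most $2C/\rho_j$. It suffices to make the initial angle and $\sum_j2C/\rho_j$ both smaller than $\delta/2$.
\end{proof}

\begin{remark}
Our graphs have $k$ close to $N$, whereas applications have $k\ll N$. For $s\ge2$, appending isolated vertices changes neither the runs that start inside $G$ nor the set of $s$-stable supports.

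To see this, note that $G$ is connected. If a set meets $G$ without containing it, adding a suitable vertex of $G$ therefore increases its spectral radius. So for a support inside $G$, every optimal $J$ lies inside $G$. Now let $S$ contain a new vertex. Every optimal $J$ has $\lambda(S\cup J)>\lambda(S)$; if $S$ misses $G$ altogether, one can add an edge. If $S$ contains at least $s$ new vertices, exchanging $s$ of them for $J$ is an improvement. Otherwise $S$ contains at least $q-v$ vertices of $K$, and their component determines the spectral radius of both $S$ and $S\cup J$. Some vertex of $J$ is adjacent to this component of $S$, and it can replace a new vertex. Thus $S$ is not $s$-stable.

For $s\ge2$, the statements of Theorem~\ref{thm:main} about $s$-stable supports and greedy runs consequently hold with $k\le N^\varepsilon$, for any fixed $\varepsilon>0$. The bound in (ii) then reads $2^{\Omega(k^{1/4})}$.
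\end{remark}

\subsection{Early Stopping under the Volatility Constraint}

A standard remedy for slow local search is to stop when the relative improvement falls below $\varepsilon$; see \cite{OPS}. From a feasible support, this allows at most $1+\varepsilon^{-1}\ln(\lambda_{\max}(M)/\lambda_{\min}(M))$ iterations. However, the volatility constraint can turn a tiny change of the spectral radius into a large change of the objective.

\begin{theorem}\label{thm:gap}
Fix $s\ge1$.
\begin{itemize}
\item[\textup{(i)}] For every integer $\Lambda\ge2$ and infinitely many $N$, there are a rational instance of $(P)$, of bit length polynomial in $N$ and $\log\Lambda$, and a feasible initial support with the following property. Every run ends with value at most $N$, but its first $2^{\Omega(N^{1/4})}$ iterates have value at least $\Lambda N$.
\item[\textup{(ii)}] Given a rational instance and a feasible initial support, it is PSPACE-hard to distinguish whether every run ends with value at most $N$ or every run ends with value at least $\Lambda N$. Here $\Lambda\ge2$ may be any integer computable in time polynomial in $N$.
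\end{itemize}
\end{theorem}

\begin{proof}
Use (S2) with $\xi^\circ=2^d-2$ for (i). Use (S3) with any $\xi^\circ$ satisfying $p(\xi^\circ)=t_*+1$ for (ii). In both cases start from $S(\xi)$, where $\xi$ is the initial string, and put $\lambda^\circ=\lambda(S(\xi^\circ))$. Let $\epsilon=\min(\epsilon_N,\gamma/10)$ and $R=4\Lambda N^2/\epsilon$. Compute a rational $\psi\in[\lambda^\circ-\epsilon/2,\lambda^\circ]$. Let $1,2$ be two vertices of $K$ and put $f=(e_1-e_2)/\sqrt2$, so that $Wf=-f$. Define
\[
M=NI-W+Rff^T,\qquad A=NI+W+(2N+1)ff^T,\qquad \phi=N+\psi .
\]
Both matrices are rational and positive definite.

Let $T\supseteq Z$. Write a unit vector supported in $T$ as $x=\pm\sqrt\omega\,f+\sqrt{1-\omega}\,\tilde x$, where $\tilde x$ is a unit vector orthogonal to $f$. With $t=\tilde x^TW\tilde x$,
\[
x^TMx=(1-\omega)(N-t)+\omega(N+1+R),\qquad x^TAx=(1-\omega)(N+t)+3N\omega .
\]
The Perron vector is orthogonal to $f$. It is therefore optimal to take $t=\lambda(T)$ and the smallest feasible $\omega$. This gives
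\begin{equation}\label{eq:val}
\val(T)=(1-\omega_T)(N-\lambda(T))+\omega_T(N+1+R),\qquad
\omega_T=\frac{\max(0,\psi-\lambda(T))}{2N-\lambda(T)},
\end{equation}
which is a strictly decreasing function of $\lambda(T)$.

For a support $S'\supseteq Z$, Lemma~\ref{lem:order}(ii) gives $\omega_{S'}\le\gamma/(10N)$. Since $R\ge N+1$,
\[
\val(S')\le N-\lambda(S')+\frac{R\gamma}{5N}.
\]
For a support $S\not\supseteq Z$, \eqref{eq:gap} gives $\psi-\lambda(S)\ge0.85\gamma$. Every feasible $x$ supported in $S$ then has $(f^Tx)^2\ge0.85\gamma/(2N+1)\ge\gamma/(4N)$. Hence
\[
\val(S)\ge N-\lambda(S)+\frac{R\gamma}{4N}>\val(S').
\]
It follows that every run from $S(\xi)$ keeps $Z$ and is also a run for \eqref{eq:instance}. Proposition~\ref{prop:sim} therefore applies to it.

If an iterate $S$ has $p(\dec(S))<p(\xi^\circ)$, then $\lambda(S)\le\lambda^\circ-\epsilon$, by Proposition~\ref{prop:sim}(iii) and root separation. In that case \eqref{eq:val} gives $\val(S)\ge R\epsilon/(4N)=\Lambda N$. If the final support has $p(\dec(S))>p(\xi^\circ)$, then $\lambda(S)>\psi$ and $\val(S)=N-\lambda(S)\le N$.

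For (S2), the first case covers the first $2^d-2$ iterates and the second covers the final one. For (S3), the final support falls under the first case if the machine rejects and under the second if it accepts.
\end{proof}

\section{Conclusion}

The monotonicity of the greedy stage in \cite{MS} cannot be strengthened to a polynomial iteration bound, even for well-conditioned matrices obtained from unweighted graphs. Unless every problem in PLS is solvable in polynomial time, no other algorithm reaches its stopping condition in polynomial time either. For rational data, the volatility constraint can make early stopping lose an arbitrary factor. These are worst-case results, and the iteration bounds use specially chosen initial supports. We do not know whether the exponent $1/4$ can be raised to $1$ for unweighted graphs.

\begin{thebibliography}{99}
\small

\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

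\bibitem{BV} A. Beck and Y. Vaisbourd. The sparse principal component analysis problem: optimality conditions and algorithms. arXiv:1507.08029, 2015.

\bibitem{BoxTiao} G. E. P. Box and G. C. Tiao. A canonical analysis of multiple time series. \emph{Biometrika}, 64, 1977.

\bibitem{CdA} M. Cuturi and A. d'Aspremont. Mean-reverting portfolios: tradeoffs between sparsity and volatility. arXiv:1509.05954, 2015.

\bibitem{dAspremont} A. d'Aspremont. Identifying small mean-reverting portfolios. \emph{Quantitative Finance}, 11, 2011.

\bibitem{FD} D. Freedman and P. Drineas. Energy minimization via graph cuts: settling what is possible. In \emph{Proc. CVPR}, 2005.

\bibitem{JPY} D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? \emph{J. Comput. System Sci.}, 37, 1988.

\bibitem{Krentel} M. W. Krentel. On finding and verifying locally optimal solutions. \emph{SIAM J. Comput.}, 19, 1990.

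\bibitem{LX1} Y. Li and W. Xie. Exact and approximation algorithms for sparse PCA. arXiv:2008.12438, 2020.

\bibitem{LX2} Y. Li and W. Xie. Beyond symmetry: best submatrix selection for the sparse truncated SVD. arXiv:2105.03179, 2021.

\bibitem{LuZhang} Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{Magdon} M. Magdon-Ismail. NP-hardness and inapproximability of sparse PCA. \emph{Inform. Process. Lett.}, 126, 2017.

\bibitem{MT} B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In \emph{Proc. CIAC}, 2010.

\bibitem{MS} A. Mousavi and J. Shen. A penalty decomposition algorithm with greedy improvement for mean-reverting portfolios with sparsity and volatility constraints. arXiv:2104.07887, 2021.

\bibitem{OPS} J. B. Orlin, A. P. Punnen, and A. S. Schulz. Approximate local search in combinatorial optimization. \emph{SIAM J. Comput.}, 33, 2004.

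\bibitem{PSY} C. H. Papadimitriou, A. A. Sch\"affer, and M. Yannakakis. On the complexity of local search. In \emph{Proc. STOC}, 1990.

\bibitem{SY} A. A. Sch\"affer and M. Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.}, 20, 1991.

\bibitem{ST} D. Scheder and J. Tantow. PLS-complete problems with lexicographic cost functions: Max-$k$-SAT and Abelian permutation orbit minimization. Preprint, 2025.

\bibitem{Zhang} W. Zhang. Walks, infinite series and spectral radius of graphs. Preprint, 2024.

\end{thebibliography}

\end{document}
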